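# A Vertex Scenario Approach to Robust Control Design under Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario approach of Calafiore and Campi replaces an uncertain convex program by finitely many sampled constraints. Its solution costs no more than the worst-case design and, with confidence $1-\beta$, has violation probability at most $\epsilon$. When the scenarios are drawn from the law of the uncertainty, their number must in general grow like $1/\epsilon$.

We obtain the same conclusion from far fewer scenarios when the uncertain parameters range over a box, are independent and symmetrically distributed, and enter the constraint convexly (or convexly in each of a fixed number of groups). The scenarios are drawn at random among the *vertices* of the box. For every $\sigma$ larger than an explicit exponent $\rho$ of the marginal law, $O(\epsilon^{-\sigma}(n_\theta+\ln\frac1\beta))$ scenarios suffice for $n_\theta$ design variables, whatever the number of uncertain parameters. The exponent is $1/3$ for the uniform law and $1/6$ for the triangular law. No problem-independent way of placing scenarios in the box achieves a smaller exponent for all numbers of parameters.

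**Keywords and phrases:** Scenario approach, Interval uncertainty, Probabilistic robustness, Sample complexity, Hypercontractivity.

## 1 Introduction

Many robust control problems amount to minimizing a linear cost over $n_\theta$ variables, subject to a convex constraint that depends on an uncertain vector $\delta\in\Delta$. Calafiore and Campi [11, Theorem 1] proved that it is enough to impose the constraint at

$$N\ \ge\ \frac2\epsilon\ln\frac1\beta+2n_\theta+\frac{2n_\theta}{\epsilon}\ln\frac2\epsilon \tag{1}$$

independent samples of $\delta$. With probability at least $1-\beta$, either the sampled problem is infeasible, which proves the robust problem infeasible, or its solution violates the constraint with probability at most $\epsilon$. Campi and Garatti [12] later replaced (1) by

$$\sum_{i=0}^{n_\theta-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}\le\beta, \tag{2}$$

and showed that the left-hand side is the exact failure probability for a whole class of problems.

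Condition (2) requires of the order of $(n_\theta+\ln\frac1\beta)/\epsilon$ scenarios, which is a serious obstacle at the risk levels of safety-critical design. The factor $1/\epsilon$ is present even in the simplest problems. If we minimize $\theta$ subject to $\delta_1\le\theta$, with $\delta_1$ uniform, the failure probability is $(1-\epsilon)^N$.

The exactness of (2), however, presupposes that scenarios are drawn from the law under which the risk is measured. A designer who works with a model may use any points of $\Delta$. We determine how much this freedom is worth when $\Delta$ is a box, the parameters are independent and symmetric, and the constraint is convex in $\delta$ or in each of a fixed number of groups of its entries. This setting is narrower than that of [11], but it contains linear matrix inequalities (LMIs) with affine interval uncertainty, a standard NP-hard class [6].

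Our main result (Theorem 1) states that sampling vertices replaces $1/\epsilon$ by $\epsilon^{-\rho-o(1)}$, with $\rho=1/3$ for the uniform law. No margin or tolerance is introduced, and the cost remains at most the worst-case optimal cost. Theorem 2 shows that $\rho$ is the best exponent available to scenario sets chosen independently of the problem.

Section 2 compares ways of choosing scenarios and states the problem. Section 3 contains the two theorems. Section 4 lists control problems to which they apply, Section 5 compares sample sizes, and Section 6 concludes. The proofs are in the appendices.

## 2 Ways of Choosing the Scenarios

**Sampling from the law of the uncertainty.** This is the method of [11, 12]. It needs no assumption on how $\delta$ enters the constraint. Later work replaces $n_\theta$ by a smaller quantity, derived from the structure in $\delta$ [22], from a margin [18], or from the observed solution [13, 10]. These bounds still grow at least like $1/\epsilon$.

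**Vertex enumeration.** If the constraint is convex in $\delta$, imposing it at all vertices of the box solves the worst-case problem exactly. The number of vertices is exponential, as is that of the reduced vertex sets known for interval matrices [3].

**Inflated sampling.** For bi-affine constraints, Nemirovski and Shapiro [19] sample from a more dispersed law and enlarge the samples. Their sample sizes grow only polylogarithmically in $1/\epsilon$. Enlarged scenarios may leave $\Delta$, so the design may cost more than the worst-case one, and infeasibility of the sampled problem says nothing about the robust problem. Choi et al. [14] reduce the power of $1/\epsilon$ by a scaling argument that is asymptotic in $\epsilon$ and rests on tail assumptions. Heavy-tailed laws are treated in [7].

### 2.1 Closest earlier work and contribution of this paper

The idea of combining convexity in $\delta$ with a more dispersed sampling law is due to [19]. Our contribution is to show that a power of $1/\epsilon$ can be saved without leaving $\Delta$, and to identify the best power.

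The key step is a dimension-free inequality between the probability that a convex set misses a random point of the box and the fraction of vertices that it misses (Theorem 3). We derive it from a rounding argument and two classical tools: the contraction principle for random signs [17] and the tensorization of two-point norm inequalities [8]. The exponent $\rho$ is a strong data-processing constant, whose connection with such inequalities goes back to Ahlswede and Gács [1].

### 2.2 A prototype problem with interval uncertainty

After shifting and scaling the parameters, let $\Delta=[-1,1]^p$ and consider

$$\mathrm{RCP}:\quad \min_{\theta\in\Theta}c^T\theta\quad\text{subject to}\quad f(\theta,\delta)\le0,\ \ \forall\delta\in\Delta .$$

**Assumption 1 (convexity in the design).** *The set $\Theta\subseteq\mathbb R^{n_\theta}$ is closed and convex, and $f(\cdot,\delta)$ is continuous and convex for every $\delta\in\Delta$.* ⋆

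Partition the $p$ coordinates into $k$ groups. We call a Borel set $A\subseteq\Delta$ *$k$-convex* if every section obtained by freezing all groups but one is convex.

**Assumption 2 (convexity in the uncertainty).** *For every $\theta\in\Theta$, the set $A_\theta=\{\delta\in\Delta: f(\theta,\delta)\le0\}$ is $k$-convex.* ⋆

For $k=1$ this means that $f$ is quasi-convex in $\delta$.

Let $\zeta$ be a symmetric random variable with values in $[-1,1]$. We denote by $\mathcal P(\zeta)$ the family of laws Prob on $\Delta$ under which $\delta_1,\dots,\delta_p$ are independent, symmetric about zero, and satisfy

$$\mathrm{Prob}\{|\delta_j|>x\}\le\mathbb P\{|\zeta|>x\}\qquad\text{for all }x\ge0 .$$

When $\zeta$ is uniform, $\mathcal P(\zeta)$ contains all products of symmetric unimodal densities, the family studied by Barmish and Lagoa [5].

## 3 Vertex Scenarios and Probabilistic Robustness

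**Definition 1 (violation probability).** *For a law Prob on $\Delta$, let $V(\theta)=\mathrm{Prob}\{\delta: f(\theta,\delta)>0\}$.* ⋆

**Definition 2 (vertex scenario design).** *Draw $\xi^{(1)},\dots,\xi^{(N)}$ independently and uniformly from $\{-1,1\}^p$. The vertex scenario problem is*

$$\mathrm{VCP}_N:\quad \min_{\theta\in\Theta}c^T\theta\quad\text{subject to}\quad f(\theta,\xi^{(i)})\le0,\ \ i=1,\dots,N. \qquad ⋆$$

**Assumption 3.** *For every nonempty finite list of vertices, the corresponding problem is infeasible or has a unique optimal solution.* ⋆

As in [11, Appendix C.1], uniqueness can be replaced by a convex tie-break rule.

**Definition 3 (vertex exponent).** *Let $\Lambda(y)=\ln\mathbb E e^{y\zeta}$ and $I(x)=\sup_y\,(xy-\Lambda(y))$. Let*

$$J(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)$$

*be the same transform for a random sign. With the convention $J/\infty=0$, the vertex exponent of $\zeta$ is*

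$$\rho=\sup_{0<x<1}\frac{J(x)}{I(x)} . \qquad ⋆$$

We show in Appendix C that $\rho<1$ unless $|\zeta|=1$ almost surely, and that $\rho$ equals $1/2$, $1/3$ and $1/6$ for the arcsine, uniform and triangular laws respectively.

**Theorem 1.** *For every $\sigma\in(\rho,1]$ there is a constant $C$, depending only on $\sigma$ and the law of $\zeta$, with the following property. Let Assumptions 1–3 hold, let $\epsilon,\beta\in(0,1)$, and let*

$$N\ \ge\ \frac e{e-1}\,\frac{C^k}{\epsilon^{\sigma}}\Big(n_\theta+\ln\frac1\beta\Big). \tag{3}$$

*Then, with probability at least $1-\beta$, one of the following holds:*

*i) $\mathrm{VCP}_N$ is infeasible, and so is RCP;*

*ii) the solution $\hat\theta_N$ of $\mathrm{VCP}_N$ costs no more than any feasible point of RCP, and $V(\hat\theta_N)\le\epsilon$ simultaneously for all $\mathrm{Prob}\in\mathcal P(\zeta)$.*

*If $\zeta$ is uniform, every $\sigma\in(1/3,1]$ is allowed. For $\sigma=1/2$ one may then take $C=64$, or $C=46$ if the guarantee is required only for the uniform law on $\Delta$.* ⋆

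The proof is in Appendix A.

**Remark 1 (sample complexity).** Bound (3) does not involve $p$. It has the same order as (2) in $n_\theta$ and $\beta$, and a smaller power of $1/\epsilon$ whenever $\sigma<1$. Each constraint of $\mathrm{VCP}_N$ is an ordinary instance of the original constraint, so the same solver can be used. The result is of interest when $2^p$ is too large for enumeration. ⋆

**Remark 2 (where the exponent comes from).** A random sign has three times the variance of a uniform variable. A linear form in many parameters therefore has tails of roughly $e^{-t^2/2}$ at the vertices and $e^{-3t^2/2}$ in the box. Theorem 3 shows that no convex set behaves worse than this, as far as the exponent is concerned. ⋆

**Remark 3 (the role of Assumption 2).** Some structure in $\delta$ is necessary. Let Prob be uniform and cut $\Delta$ into $M=\lfloor1/(2\epsilon)\rfloor$ slabs of equal volume. Minimize $\theta\in[0,1]$ subject to $1_S(\delta)\le\theta$, where $S$ is one of the slabs. Any $N\le M/2$ scenarios miss at least half of the slabs, and missing $S$ gives $V>\epsilon$.

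The dependence on $k$ cannot be dropped either. The set $\{\delta\in\Delta:\prod_j(1+\delta_j)=0\}$ is $p$-convex and has zero volume, yet it contains all vertices but one. ⋆

### 3.1 Optimality of the exponent

A *scenario generator* is any probability law on $\Delta^N$. The scenarios may be dependent, differently distributed, or deterministic. The generator may depend on Prob, $\epsilon$, $\beta$ and $n_\theta$, but it is fixed before the problem is given. It *fails* on a problem if, with probability greater than $\beta$, the sampled problem has optimal solutions and all of them have $V>\epsilon$.

**Theorem 2.** *In each of the following two cases, every scenario generator fails on some feasible RCP that satisfies Assumptions 1 and 2 with $k=1$.*

1. *The $\delta_j$ are independent copies of $\zeta$, $0<\sigma<\rho$, $\beta\in(0,1)$, $n_\theta=1$, and*
$$N\le\epsilon^{-\sigma},\qquad \epsilon\le\epsilon_0,\qquad p\ge c_0\ln\frac1\epsilon,$$
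*where $\epsilon_0,c_0>0$ depend only on $\sigma$, $\beta$ and the law of $\zeta$.*

2. *Prob is uniform, $\epsilon\le1/25$, $\beta\le1/4$, $p$ is large enough in terms of $(\epsilon,\beta,n_\theta)$, and*
$$N<\frac1{\epsilon^{1/3}}\max\Big\{\frac13\ln\frac1\beta,\ \frac{n_\theta-1}{220\ln(1/\epsilon)}\Big\}. \tag{4}$$ ⋆

The proof is in Appendix B. For the uniform law, fixed $k$ and $\beta\le1/4$, the two theorems together show that the number of problem-independent scenarios needed to cover all $p$ is

$$\Big(n_\theta+\ln\frac1\beta\Big)\,\epsilon^{-1/3+o(1)}\qquad(\epsilon\to0),$$

uniformly in $n_\theta$ and $\beta$.

## 4 Interval Convex Programs in Control

In the following problems, strict inequalities are put in the form RCP as in [11, Section 4.1.1], and ties are broken if necessary.

### 4.1 Quadratic stability and state feedback

Let $\dot x=A(\delta)x+B(\delta)u$, with $A$ and $B$ affine in $\delta$. Quadratic stabilization asks for $P\succ0$ and $Y$ such that

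$$A(\delta)P+PA^T(\delta)+B(\delta)Y+Y^TB^T(\delta)\prec0 .$$

The matrix is affine in $\delta$, so its largest eigenvalue is convex in $\delta$ and $k=1$.

The same holds for the slack-variable conditions of [4], used in [11, Section 4.2], with a Lyapunov matrix that is affine in $\delta$. The direct condition $A^T(\delta)P(\delta)+P(\delta)A(\delta)\prec0$ is quadratic in $\delta$ and is not covered in general.

### 4.2 Pole assignment for cascaded plants

Let the plant be a cascade of $k$ transfer functions $b_l(s)/a_l(s)$, each with coefficients affine in its own group of parameters. With a controller $n_c(s)/d_c(s)$, the closed-loop polynomial is

$$d_c\prod_l a_l+n_c\prod_l b_l .$$

Its coefficients are affine in the controller and in each group separately. Requiring them to lie in prescribed intervals, as in [11, Section 4.4.2], gives a robust linear program that satisfies Assumption 2 with $k$ groups.

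## 5 Numerical Comparison

The table gives rounded sample sizes for $n_\theta=10$, $\beta=10^{-4}$, $k=1$ and uniform Prob. The entries are evaluations of the three bounds.

| $\epsilon$ | Bound (1) | Exact bound (2) | Bound (3), $\sigma=1/2$, $C=46$ |
|---|---|---|---|
| $10^{-4}$ | $2.2\times10^{6}$ | $2.6\times10^{5}$ | $1.4\times10^{5}$ |
| $10^{-6}$ | $3.1\times10^{8}$ | $2.6\times10^{7}$ | $1.4\times10^{6}$ |
| $10^{-9}$ | $4.5\times10^{11}$ | $2.6\times10^{10}$ | $4.4\times10^{7}$ |

For $\epsilon$ above roughly $3.5\times10^{-4}$, these constants give no gain over (2).

## 6 Conclusions

For independent symmetric interval parameters that enter the constraint convexly, random vertices deliver the full conclusion of the scenario theorem with $\epsilon^{-\rho-o(1)}$ in place of $1/\epsilon$. No problem-independent choice of scenarios has a better exponent for all $p$.

We have not determined the subpolynomial factor, and we give numerical constants only for $\sigma=1/2$ and uniform $\zeta$. Asymmetric laws, other uncertainty sets, and scenarios chosen adaptively from $f$ are outside the scope of our theorems.

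## A Technical preliminaries and proof of Theorem 1

### A.1 Preliminaries

Throughout, $\xi$ is uniform on $\{-1,1\}^p$, and $a\circ\xi$ is the entrywise product. For a random variable $X$, we write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For $A\subseteq\Delta$, put $W(A)=\mathbb P\{\xi\notin A\}$.

The Legendre transform of $\sigma^{-1}\ln\cosh(\sigma y)$ is $J/\sigma$ on $[-1,1]$ and $+\infty$ outside. Moreover, $I$ is even, nondecreasing on $[0,\infty)$, and infinite outside $[-1,1]$. Convex duality therefore gives, for $\sigma>0$,

$$\sigma\ge\rho\iff\Lambda(y)\le\sigma^{-1}\ln\cosh(\sigma y)\quad\text{for all }y. \tag{5}$$

The first lemma is the classical contraction principle [17], in the form that we need.

**Lemma 1 (contraction).** *Let $A$ be $k$-convex, and let $x,a,b\in\mathbb R^p$ satisfy $0\le a_j\le b_j\le1-|x_j|$. Then*

$$\mathbb P\{x+a\circ\xi\notin A\}\le2^k\,\mathbb P\{x+b\circ\xi\notin A\}. \qquad ⋆$$

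**Proof.** By changing one group at a time and conditioning on the others, we may assume $k=1$. Put $w_j=a_j/b_j$, with $w_j=0$ if $b_j=0$. Order the coordinates so that $w_1\ge\dots\ge w_p$, and set $w_0=1$, $w_{p+1}=0$. With $S_i=x+\sum_{j\le i}b_j\xi_je_j$, we have

$$x+a\circ\xi=\sum_{i=0}^p(w_i-w_{i+1})S_i .$$

This is a convex combination. If it lies outside $A$, then some $S_i$ lies outside $A$.

Condition on values of $\xi_1,\dots,\xi_i$ for which $i$ is the first such index. The points $S_p$ and $2S_i-S_p$ have the same conditional law, and their midpoint is outside $A$. At least one of them is therefore outside $A$, so $S_p\notin A$ with conditional probability at least $1/2$. Summing over $i$ proves the claim. ⋆

Let $\Gamma_m=\{-1+2i/m:\ i=0,\dots,m\}$. The multi-affine extension of a function $h$ on the vertices is

$$H(x)=\sum_{v\in\{-1,1\}^p}h(v)\prod_j\frac{1+x_jv_j}2 .$$

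Thus $H(x)$ is the mean of $h$ at a random vertex whose entries are independent with means $x_j$.

**Lemma 2 (rounding).** *Let $A$ be $k$-convex, and let $H$ extend the indicator of the vertices outside $A$. Then $H(x)\ge m^{-k}$ for every $x\in\Gamma_m^p\setminus A$.* ⋆

**Proof.** Make $m$ copies of $x$. For each coordinate $j$ of the first group, with $x_j=-1+2i_j/m$, choose a uniformly random subset of $i_j$ copies, independently over $j$. Set coordinate $j$ to $1$ in those copies and to $-1$ in the others.

The copies have average $x$ and agree outside the first group, so at least one lies outside $A$. All copies have the same law, under which the entries of the first group are independent signs with means $x_j$. Rounding the first group according to this law thus stays outside $A$ with probability at least $1/m$. Repeat for the remaining groups. ⋆

Call a symmetric random variable $g\in[-1,1]$ *$(r,q)$-admissible* if $1\le r\le q$ and

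$$\|1+bg\|_q\le\|1+b\xi_1\|_r\qquad\text{for all }b\in[0,1]. \tag{6}$$

**Lemma 3.** *Let $G$ have independent entries distributed as an $(r,q)$-admissible variable $g\in\Gamma_m$. Then every $k$-convex set $A$ satisfies*

$$\mathbb P\{G\notin A\}\le m^{kq}\,W(A)^{q/r}. \qquad ⋆$$

**Proof.** We first show that $\|H(G)\|_q\le\|h(\xi)\|_r$ for every $h\ge0$, by the usual induction [8]. For $p=1$ this follows from (6), homogeneity and symmetry. For $p>1$, write $\xi=(\xi',\xi_p)$. Then

$$\|H(G)\|_q\le\Big\|\,\|H(\xi',G_p)\|_{L^r(\xi')}\Big\|_{L^q(G_p)}\le\Big\|\,\|H(\xi',G_p)\|_{L^q(G_p)}\Big\|_{L^r(\xi')}\le\|h(\xi)\|_r .$$

The three steps use the induction hypothesis, Minkowski's integral inequality (as $q\ge r$), and the case $p=1$.

Now let $h$ be the indicator in Lemma 2. By that lemma and Markov's inequality,

$$\mathbb P\{G\notin A\}\le m^{kq}\,\mathbb EH(G)^q\le m^{kq}\,W(A)^{q/r}. \qquad ⋆$$

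The next lemma is in the spirit of [1]. We prove it directly because the variable must also be rounded.

**Lemma 4.** *For every $\sigma\in(\rho,1]$ there are an integer $n$ and a number $r\ge1$ such that*

$$g=\operatorname{sign}(\zeta)\,\lceil n|\zeta|\rceil/n\in\Gamma_{2n}$$

*is $(r,r/\sigma)$-admissible.* ⋆

**Proof.** Put $q=r/\sigma$, $b=\tanh u$ and $t=ru$. The case $b=1$ follows by continuity, so (6) is equivalent to

$$\mathbb E(\cosh u+g\sinh u)^q\le(\cosh t)^{1/\sigma}\qquad\text{for all }t\ge0. \tag{7}$$

Fix $s\in(\rho,\sigma)$, and then $T>0$ so large that

$$\Big(\frac{1+e^{-sT}}2\Big)^{1/s}<2^{-1/\sigma}. \tag{8}$$

We show that (7) holds for all sufficiently large $n$ and $r$.

*Case $t\le T$.* Hoeffding's lemma, applied to a sign with mean $g$, gives $\cosh u+g\sinh u\le e^{ug+u^2/2}$. Also, since $\mathbb Ee^{y\zeta}\ge1$, we have for $y\ge0$

$$\ln\mathbb Ee^{yg}-\Lambda(y)\le\mathbb E\cosh(yg)-\mathbb E\cosh(y\zeta)\le\frac{y\sinh y}n\le\frac{y^2\cosh y}n .$$

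Using (5) with $s$, the logarithm of the left-hand side of (7) is at most

$$\frac1s\ln\cosh\frac{st}\sigma+t^2\Big(\frac{\cosh(T/\sigma)}{\sigma^2n}+\frac1{2\sigma r}\Big).$$

The function

$$t^{-2}\Big[\frac1\sigma\ln\cosh t-\frac1s\ln\cosh\frac{st}\sigma\Big]$$

is continuous and positive on $(0,T]$, by strict convexity of $\ln\cosh$. Its limit at zero is $(\sigma-s)/(2\sigma^2)>0$. It is therefore bounded below by a positive constant, and (7) follows for large $n$ and $r$.

*Case $t\ge T$.* Take $r\ge2T$. Then $1-e^{-2u}\ge1-e^{-2T/r}\ge T/r$, so $q(1-e^{-2u})\ge T$. Since

$$\cosh u+g\sinh u=e^u\Big[1-\tfrac12(1-g)(1-e^{-2u})\Big]$$

and $g\le\zeta+1/n$, the left-hand side of (7) is at most

$$e^{t/\sigma}\,\mathbb Ee^{-(1-g)T/2}\le e^{t/\sigma}e^{T/(2n)}e^{\Lambda(T/2)-T/2}\le e^{t/\sigma}e^{T/(2n)}\Big(\frac{1+e^{-sT}}2\Big)^{1/s}.$$

The last step uses (5) again. By (8), for large $n$ this is at most $(e^t/2)^{1/\sigma}\le(\cosh t)^{1/\sigma}$. ⋆

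We can now prove the geometric inequality behind Theorem 1.

**Theorem 3.** *For every $\sigma\in(\rho,1]$ there is $C\ge1$, depending only on $\sigma$ and the law of $\zeta$, such that*

$$\mathrm{Prob}\{\delta\notin A\}\le\big(C^k\,W(A)\big)^{1/\sigma} \tag{9}$$

*for every $p$, every $k$-convex $A\subseteq\Delta$, and every $\mathrm{Prob}\in\mathcal P(\zeta)$. For uniform $\zeta$ and $\sigma=1/2$ one may take $C=64$, or $C=46$ if Prob itself is uniform.* ⋆

**Proof.** Take $n$, $r$ and $g$ from Lemma 4. By independence, symmetry and stochastic domination, we can realize $\delta=a\circ\xi$ and $G=b\circ\xi$, where $(a,b)$ is independent of $\xi$, $0\le a_j\le b_j\le1$, and the entries of $G$ are independent copies of $g$. Apply Lemma 1 conditionally on $(a,b)$, and then Lemma 3:

$$\mathrm{Prob}\{\delta\notin A\}\le2^k(2n)^{kr/\sigma}\,W(A)^{1/\sigma}.$$

This is (9) with $C=2^\sigma(2n)^r$.

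Now let Prob be uniform. Write $\delta=x+a\circ\xi$, where $x_j$ is uniform on $\{\pm\frac14,\pm\frac34\}$, $a_j$ is uniform on $[0,\frac14]$, and all variables are independent. By Lemma 1,

$$\mathrm{Prob}\{\delta\notin A\}\le2^k\,\mathbb P\{x+\xi/4\notin A\}.$$

An entry $g$ of $x+\xi/4$ lies in $\Gamma_4$. It equals each of $\pm1$ with probability $1/8$, and each of $0,\pm\frac12$ with probability $1/4$. Hence

$$\|1+bg\|_5^5=1+\tfrac{15}4b^2+\tfrac{45}{32}b^4 .$$

On the other hand, Bernoulli's inequality gives

$$\|1+b\xi_1\|_{5/2}^5=\tfrac12(1+10b^2+5b^4)+\tfrac12(1-b^2)^{5/2}\ge1+\tfrac{15}4b^2+\tfrac52b^4 .$$

Thus $g$ is $(5/2,5)$-admissible, and Lemma 3 yields

$$\mathrm{Prob}\{\delta\notin A\}\le2048^k\,W(A)^2 .$$

Since $2048<46^2$, we may take $C=46$. For any other law in $\mathcal P(\zeta)$ with $\zeta$ uniform, one more application of Lemma 1 reduces to the uniform law. It replaces $2048$ by $4096=64^2$. ⋆

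### A.2 Proof of Theorem 1

All scenarios belong to $\Delta$, so $\mathrm{VCP}_N$ is a relaxation of RCP. This proves the assertions on infeasibility and cost.

Put $\alpha=\epsilon^\sigma/C^k$. Let $B$ be the event that $\mathrm{VCP}_N$ is feasible and $W(A_{\hat\theta_N})>\alpha$. By Theorem 3, $W(A_\theta)\le\alpha$ implies $V(\theta)\le\epsilon$ for all the laws under consideration. It remains to show that $\mathbb P(B)\le\beta$.

This is the standard scenario bound for the vertex law, with the constant of [2]. We include a short proof, adapted from the stable compression argument of [9], that needs only Assumptions 1 and 3.

By [11, Theorem 3], a convex program in $n_\theta$ variables has at most $n_\theta$ constraints whose individual removal lowers the optimal cost. By uniqueness, deleting any other constraint leaves the solution unchanged. Since $N\ge n_\theta$, repeated deletion gives a set $S$ of $n_\theta$ indices whose constraints alone have solution $\hat\theta_N$. Every superset of $S$ then has the same solution.

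Mark each index independently with probability $1/e$, and let $M$ be the marked set. Let $E$ be the event that $M$ is nonempty and the marked problem has a solution $\theta$ that satisfies $W(A_\theta)>\alpha$ and all unmarked constraints.

For a sample in $B$, the event $E$ occurs whenever $M\supseteq S$. Hence $\mathbb P(E)\ge e^{-n_\theta}\mathbb P(B)$. Conditionally on $M$ and the marked scenarios, $E$ has probability at most $(1-\alpha)^{N-|M|}$. Therefore

$$\mathbb P(B)\le e^{n_\theta}\big(1-(1-e^{-1})\alpha\big)^N\le\exp\big(n_\theta-(1-e^{-1})\alpha N\big)\le\beta,$$

where the last inequality is (3). ⋆

## B Proof of Theorem 2

In both parts we draw the problem at random, independently of the scenarios, and show that the bad event has probability greater than $\beta$. By Fubini's theorem, the generator then fails on some fixed problem.

### B.1 Part 1

Since $\sigma<\rho$, there are $x\in(0,1)$ and a finite $I'>I(x)$ with $\sigma I'<J(x)$. Put $c_0=1/I'$ and $\ell=\lfloor c_0\ln(1/\epsilon)\rfloor\le p$.

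Cramér's theorem [15, Section 2.2] states that

$$\frac1\ell\ln\mathrm{Prob}\Big\{\sum_{j\le\ell}\delta_j\ge\ell x\Big\}\to-I(x)\qquad(\ell\to\infty).$$

For small $\epsilon$, this probability therefore exceeds $e^{-\ell I'}\ge\epsilon$.

Draw independent signs $s_1,\dots,s_\ell$, and minimize $\theta\in[-\ell,\ell]$ subject to $\sum_{j\le\ell}s_j\delta_j\le\theta$. By symmetry, every $\theta<\ell x$ has $V(\theta)>\epsilon$.

For any fixed $\delta\in\Delta$ we have $\mathbb Ee^{y\sum_j s_j\delta_j}\le(\cosh y)^\ell$, and so

$$\mathbb P\Big\{\sum_{j\le\ell}s_j\delta_j\ge\ell x\Big\}\le e^{-\ell J(x)} .$$

The scenario solution is thus at least $\ell x$ with probability at most

$$Ne^{-\ell J(x)}\le e^{J(x)}\epsilon^{J(x)/I'-\sigma}.$$

For small $\epsilon$ this is less than $1-\beta$. ⋆

### B.2 Part 2

Let $Q$ be the standard Gaussian tail function and $|\cdot|$ the Euclidean norm. Besides the Berry–Esseen theorem, we use three known facts.

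* *Šidák's inequality* [20]. For a centered Gaussian vector $X$, $\mathbb P\{|X_i|\le t\ \forall i\}\ge\prod_i\mathbb P\{|X_i|\le t\}$.
* *Gaussian isoperimetry.* If a closed set has standard Gaussian measure at least $e^{-L}$, then a standard Gaussian vector lies at distance at least $\sqrt{2L}+3$ from it with probability at most $Q(3)$.
* *Gordon's inequality* [16, 21]. Let $Y$, $z'$, $h$ have independent standard Gaussian entries, let $u$ and $w$ range over compact sets, and let $\psi$ be continuous. Then
$$\mathbb P\Big\{\min_u\max_w\,[u^TYw+\psi(u)]<0\Big\}\le2\,\mathbb P\Big\{\min_u\max_w\,[\,|w|\,u^Tz'+|u|\,h^Tw+\psi(u)]\le0\Big\}.$$

Define $t$ by $Q(\sqrt3\,t)=\epsilon$. Then $1\le t^2\le\frac23\ln\frac1\epsilon$. If three independent standard Gaussians all exceed $t$, their normalized sum exceeds $\sqrt3\,t$. Hence $Q(t)\le\epsilon^{1/3}$.

Put $m=n_\theta-1$, and let $z\in\mathbb R^p$ and $Y\in\mathbb R^{p\times m}$ have independent standard Gaussian entries. With $\theta=(w,\tau)$, consider

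$$\min_{|w|\le1,\ \tau\in\mathbb R}\ \tau\quad\text{subject to}\quad |(z+Yw)^T\delta|/\sqrt p\le\tau .$$

*Step 1: a small optimal value implies $V>\epsilon$.* As $p\to\infty$, the vectors $a=[z\ Y]v/\sqrt p$ satisfy $|a|\to1$ and $\max_j|a_j|\to0$ in probability, uniformly over unit vectors $v$. By the Berry–Esseen theorem, $\mathrm{Prob}\{|a^T\delta|>t\}\to2Q(\sqrt3\,t)=2\epsilon$ in the same sense. Since $|(1,w)|\ge1$, with probability tending to one every $(w,\tau)$ with $\tau\le t$ has $V>\epsilon$.

Fix the scenarios and put

$$K=\{x\in\mathbb R^p:\ |x^T\delta^{(i)}|\le t\sqrt p,\ \ i=1,\dots,N\}.$$

The optimal value is at most $t$ if $z+Yw\in K$ for some $|w|\le1$. It suffices to bound the probability of this event below by a number larger than $\beta$ that depends neither on $p$ nor on the scenarios.

*Step 2: the case $\epsilon^{1/3}N<\frac13\ln\frac1\beta$.* We have $|\delta^{(i)}|\le\sqrt p$ and $2Q(t)\le1/3$. Šidák's inequality gives

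$$\mathbb P\{z\in K\}\ge(1-2Q(t))^N\ge e^{-3\epsilon^{1/3}N}>\beta .$$

*Step 3: the remaining case.* By (4),

$$\tfrac13\ln4\le\epsilon^{1/3}N<\frac m{330\,t^2}.$$

In particular $m>152\,t^2$. With $L=10\,\epsilon^{1/3}N$, both $\sqrt{2L}$ and $3$ are smaller than $\sqrt m/(4t)$, so

$$\sqrt{2L}+3<\frac{\sqrt m}{2t}. \tag{10}$$

Let $R=1/t\le1$ and $\lambda=\sqrt{1+R^2}\le\sqrt2$. The function $xe^{x^2/2}Q(x)$ is increasing for $x>0$, and $t^2-t^2/\lambda^2\le1$. Hence $Q(t/\lambda)\le\sqrt{2e}\,Q(t)$. Also $2Q(t/\lambda)<1/2$. For an independent copy $z'$ of $z$, Šidák's inequality gives

$$\mathbb P\{z-Rz'\in K\}\ge e^{-4NQ(t/\lambda)}>e^{-L}.$$

Choose a compact convex $K_0\subseteq K$ with $\mathbb P\{z-Rz'\in K_0\}\ge e^{-L}$, and put $\psi(u)=\max_{x\in K_0}u^T(x-z)$.

If $\{z+Yw:|w|\le R\}$ misses $K_0$, strict separation gives a unit vector $u$ with $R|Y^Tu|+\psi(u)<0$. Apply Gordon's inequality conditionally on $z$, over $|u|=1$ and $|w|=R$. It bounds the probability of a miss by

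$$2\,\mathbb P\{\operatorname{dist}(z-Rz',K_0)\ge R|h|\}.$$

By (10) and isoperimetry, the distance is less than $R\sqrt{m/2}$ except with probability $Q(3)$. By Chebyshev's inequality, $|h|^2>m/2$ except with probability $8/m$. The probability of a miss is thus at most $2(Q(3)+8/152)<0.11$. The required event has probability above $0.89>\beta$. ⋆

## C Values of the vertex exponent

Let $v=\mathbb E\zeta^2$. Expanding (5) at $y=0$ gives $\rho\ge v$.

**Uniform law.** The coefficients of $t^{2j}/(2j)!$ in $\sinh(3t)/(3t)$ and in $\cosh^3t$ are $9^j/(2j+1)$ and $(9^j+3)/4$. They agree for $j\le1$, and the first is smaller for $j\ge2$. By (5), $\rho\le1/3$. Since $v=1/3$, we get $\rho=1/3$.

**Triangular law.** This is the law of the mean of two independent uniform variables. Its rate function is twice that of the uniform law, so $\rho=1/6$.

**Arcsine law.** For any $\zeta$ we have $\mathbb E\zeta^{2j}\le v$ for $j\ge1$, and hence

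$$\Lambda(y)\le\ln(1-v+v\cosh y). \tag{11}$$

For the arcsine law $v=1/2$, and the right-hand side is $2\ln\cosh(y/2)$. Thus $\rho=1/2$.

**General laws.** If $v=0$, then $\rho=0$. If $0<v<1$, let $I_v\le I$ be the Legendre transform of the right-hand side of (11). It is continuous on $[0,1]$. It exceeds $J$ on $(0,1)$, because the supremum defining $J(x)$ is attained at some $y\ne0$, where $1-v+v\cosh y<\cosh y$. At the endpoints, $I_v(1)=\ln(2/v)>\ln2=J(1)$, and $J(x)/I_v(x)\to v$ as $x\to0$. By compactness, $\rho\le\sup J/I_v<1$. ⋆

## References

[1] R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability*, 4:925–939, 1976.

[2] T. Alamo, R. Tempo, A. Luque, and D.R. Ramírez. Randomized methods for design of uncertain systems: sample complexity and sequential algorithms. *Automatica*, 52:160–172, 2015.

[3] T. Alamo, R. Tempo, D.R. Ramírez, and E.F. Camacho. A new vertex result for robustness problems with interval matrix uncertainty. *Systems and Control Letters*, 57:474–481, 2008.

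[4] P. Apkarian, H.D. Tuan, and J. Bernussou. Continuous-time analysis, eigenstructure assignment, and $H_2$ synthesis with enhanced linear matrix inequalities (LMI) characterizations. *IEEE Trans. Aut. Control*, 46:1941–1946, 2001.

[5] B.R. Barmish and C.M. Lagoa. The uniform distribution: a rigorous justification for its use in robustness analysis. *Mathematics of Control, Signals, and Systems*, 10:203–222, 1997.

[6] A. Ben-Tal and A. Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optimization*, 12:811–833, 2002.

[7] J. Blanchet, F. Zhang, and B. Zwart. Efficient scenario generation for heavy-tailed chance constrained optimization. *Stochastic Systems*, 14, 2024.

[8] A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20:335–402, 1970.

[9] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Proc. Conf. on Learning Theory*, 2020.

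[10] G.C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

[11] G.C. Calafiore and M.C. Campi. The scenario approach to robust control design. *IEEE Trans. Aut. Control*, 51:742–753, 2006. Numbering refers to the preprint of March 9, 2004.

[12] M.C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optimization*, 19:1211–1230, 2008.

[13] M.C. Campi and S. Garatti. Wait-and-judge scenario optimization. *Mathematical Programming*, 167:155–189, 2018.

[14] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam. Decision scaling for rare chance-constrained programs. arXiv:2603.17344, 2026.

[15] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.

[16] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317. Springer, 1988.

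[17] S. Kwapień and W.A. Woyczyński. *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser, 1992.

[18] F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.

[19] A. Nemirovski and A. Shapiro. Scenario approximations of chance constraints. In *Probabilistic and Randomized Methods for Design under Uncertainty*. Springer, 2006.

[20] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. American Statistical Association*, 62:626–633, 1967.

[21] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In *Proc. Conf. on Learning Theory*, 2015.

[22] X. Zhang, S. Grammatico, G. Schildbach, P. Goulart, and J. Lygeros. On the sample size of random convex programs with structured dependence on the uncertainty. *Automatica*, 60:182–188, 2015.
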